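\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{euscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eF}{\mathscr{F}}
\newcommand{\gau}[1]{\mathfrak{g}(#1)}
\newcommand{\ber}[1]{\mathfrak{b}(#1)}
\newcommand{\comr}[1]{\mathfrak{r}^{\mathfrak{b}}(#1)}
\newcommand{\comg}[1]{\mathfrak{r}^{\mathfrak{g}}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Chain Rule for Bernoulli Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the chain rule of Chu and Raginsky for the expected supremum of a Bernoulli process indexed by the image of a set under a uniformly Lipschitz function class. Neither the Bednorz--Lata{\l}a theorem nor the majorizing measure theorem is assumed. The required decomposition of the index set is read off from the minimizer of a single convex function.
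\end{abstract}

\section{Introduction}

Many function classes in statistical learning theory are built by composition, and one would like to estimate their Rademacher complexities one layer at a time. Maurer \cite{Maurer} showed how to do this for Gaussian complexities. Chu and Raginsky \cite{CR} proved the corresponding chain rule for Rademacher complexities by combining two deep results: Talagrand's majorizing measure theorem \cite{Tal87}, and the solution of the Bernoulli conjecture by Bednorz and Lata{\l}a \cite{BL}. The purpose of this note is to derive their chain rule from textbook inequalities.

Let $\varepsilon$ be a vector of independent uniform signs and $\xi$ a standard Gaussian vector, with dimensions determined by the context. All index sets and function classes are nonempty. The Rademacher and Gaussian complexities of $T\subset\R^d$ are
\[
  \ber{T}:=\E\sup_{t\in T}\ip{\varepsilon}{t},
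  \qquad
  \gau{T}:=\E\sup_{t\in T}\ip{\xi}{t}.
\]
A matrix $t\in\R^{k\times n}$ with columns $t_1,\dots,t_n$ is treated as a vector of dimension $d=kn$. For a class $\eF$ of functions $\R^k\to\R$, the composite class is $\eF(T):=\{(f(t_i))_{i\le n}: f\in\eF,\ t\in T\}$, and $\eF(\tau):=\eF(\{\tau\})$.

A little more notation is needed. Norms of matrices are entrywise, $\norm{T}_\infty:=\sup_{t\in T}\norm{t}_\infty$, and $\Delta_2(T)$ is the Euclidean diameter of $T$. The symbol $\lesssim$ hides a universal constant. Finally, let
\[
  \comr{\eF,S}:=\sup_{s,t\in S,\ s\ne t}\frac{\E Z_{s,t}}{\norm{s-t}_2},
  \qquad\text{where}\quad
  Z_{s,t}:=\sup_{f\in\eF}\sum_{i=1}^n\varepsilon_i\big(f(s_i)-f(t_i)\big),
\]
with $\comr{\eF,S}=0$ if $S$ is a single point. We prove the following result, which is Theorem~1 of \cite{CR}.

\begin{theorem}\label{thm:main}
Let $\eF$ be a countable class of functions $\R^k\to\R$, each $L$-Lipschitz for the Euclidean norm. Let $T\subset\R^{k\times n}$ be countable, with $\ber{T}<\infty$ and $\ber{\eF(T)}<\infty$. Then some set $S\subset\R^{k\times n}$ satisfies $\gau{S}\le\ber{T}$, $\norm{S}_\infty\le\norm{T}_\infty$, and
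\begin{equation}\label{eq:main}
  \ber{\eF(T)}\lesssim L\ber{T}+\Delta_2(S)\,\comr{\eF,S}+\ber{\eF(\tau)}
  \qquad\text{for all }\tau\in S.
\end{equation}
\end{theorem}

As in \cite{CR}, we split $T$ into an $\ell^1$ part and a Gaussian part, and we treat the second by Maurer's increment estimate. Almost all of the difficulty lies in the existence of the splitting, which \cite{CR} quotes from \cite{BL}. Simpler proofs of its existence have since appeared. Bednorz, Martynek and Meller \cite{BMM} shorten the construction of admissible partitions, while retaining Sudakov minoration for signs and the coordinate-removal principle and partition criterion of \cite{BL}. Liu and Zadik \cite{LZ}, who also obtain a version for a prescribed law of the index, use estimation in Cauchy noise, a new information--estimation inequality, a multiscale decomposition based on a rate--distortion integral, and a minimax argument.\footnote{They also report an independent proof generated by a model at OpenAI, which we have not seen.}

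Our proof needs none of these tools. The splitting minimizes an explicit convex function, and it is analyzed by means of the first-order conditions and one truncation of $\xi$ at a fixed level. To our knowledge this argument is new. The only sum over scales occurs in a Euclidean comparison lemma, which we prove in under a page by adapting an idea of Zadik \cite{Zadik} and of Pathak and Zhivotovskiy \cite{PZ}. The same lemma replaces both generic chaining and the majorizing measure theorem in the rest of the proof.

Section~\ref{sec:prelim} states the standard inequalities we use and the comparison lemma. Section~\ref{sec:proofs} constructs the splitting and proves Theorem~\ref{thm:main}. Section~\ref{sec:example} applies the method to the Gaussian chain rule, and Appendix~\ref{app:aux} proves the comparison lemma.

\section{Preliminaries}\label{sec:prelim}

The proof of Theorem~\ref{thm:main} takes three classical facts for granted. The third is an instance of Jensen's inequality.

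\begin{lemma}[Bounded differences; see {\cite[Section 6.1]{BLM}}]\label{lem:bd}
If a real function $Z$ of $\varepsilon_1,\dots,\varepsilon_n$ changes by at most $c_i$ when $\varepsilon_i$ is flipped, then $\E e^{\lambda(Z-\E Z)}\le\exp(\lambda^2\sum_i c_i^2/8)$ for all $\lambda>0$.
\end{lemma}

\begin{lemma}[Pr\'ekopa \cite{Prekopa}]\label{lem:prekopa}
Marginals of log-concave functions are log-concave. In particular, if $p:\R^d\to(0,1]$ is log-concave, then so is $v\mapsto\E p(\xi+v)$.
\end{lemma}

\begin{lemma}[Entropy inequality; see {\cite[Corollary 4.15]{BLM}}]\label{lem:ent}
If $P,Q$ are probability measures with finite relative entropy $D(P\|Q)$ and $V$ is $P$-integrable, then $\E_PV\le D(P\|Q)+\log\E_Qe^V$.
\end{lemma}

The next lemma compares a process with possibly uncentered subgaussian increments directly to the Gaussian complexity of its index set. Its proof, in Appendix~\ref{app:aux}, relies only on Lemma~\ref{lem:ent}.

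\begin{lemma}\label{lem:comp}
Let $U\subset\R^d$ be countable and bounded, let $a\ge0$, and let $(Y_u)_{u\in U}$ be integrable random variables such that
\begin{equation}\label{eq:incr}
  \E e^{\lambda(Y_u-Y_v)}\le\exp\Big(\frac{a^2}{2}+\lambda^2\norm{u-v}_2^2\Big)
  \qquad\text{for all }u,v\in U,\ \lambda>0.
\end{equation}
Then, for every $\tau\in U$,
\[
  \E\sup_{u\in U}Y_u\le32\,\gau{U}+4a\,\Delta_2(U)+\E Y_\tau.
\]
\end{lemma}

\begin{remark}
Up to constants, the case $a=0$ is Talagrand's subgaussian comparison theorem, and the general case is a form of \cite[Theorem~3]{Maurer}. Both were originally derived from majorizing measures. For $a=0$, Khribch and Ch\'erief-Abdellatif \cite{KC} have given a proof by Bayesian estimation, with a better constant. The first step of our proof is a dyadic form of the identity in \cite{Zadik,PZ} between Gaussian complexity and integrated least squares error. The second is a change of measure in the spirit of information-theoretic chaining \cite{AAV}.
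\end{remark}

\section{Proof of the Main Result}\label{sec:proofs}

We want to move each $t\in T$ to a point $y_t$ so that both $\sup_t\norm{t-y_t}_1$ and $\gau{\{y_t\}}$ are small. The quantity $\E\sup_t\{\ip{\xi}{y_t}+\norm{t-y_t}_1\}$ dominates the two, so we minimize a smoothed version of it. At the minimum, conditioning on the selected index shifts the mean of each coordinate of $\xi$ by at most one. Log-concavity then makes the large values of these coordinates negligible, and what remains of $\xi$ is bounded, hence controlled by signs.

This gives the Bednorz--Lata{\l}a decomposition in the form used in \cite{CR}. Two of the devices have precedents. Truncating Gaussian variables and absorbing the tails is familiar from Sudakov minoration for signs \cite[Chapter~4]{LT}, and log-concavity of a Gaussian vector conditioned on a random label is exploited in \cite{HST}.

\begin{proposition}\label{prop:dec}
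If $T\subset\R^d$ is countable and $\ber{T}<\infty$, there is a map $\pi:T\to\R^d$ with
\[
  \sup_{t\in T}\norm{t-\pi(t)}_1\le22\,\ber{T}
  \qquad\text{and}\qquad
  \gau{\pi(T)}\le22\,\ber{T}.
\]
\end{proposition}

\begin{proof}
It is enough to treat finite $T$. Indeed, take maps for finite sets increasing to $T$. Their values at $t$ lie in the compact $\ell^1$ ball of radius $22\,\ber{T}$ about $t$, so a subsequence converges pointwise. The limit obeys both bounds on every finite subset of $T$, and hence on $T$. A singleton is trivial, so let $2\le|T|<\infty$ and put $\sigma:=\ber{T}/\log|T|>0$.

\medskip\noindent\emph{Step 1: minimization.}
For $y=(y_t)_{t\in T}\in(\R^d)^T$, let
\[
  H_t(x):=\ip{x}{y_t}+\norm{t-y_t}_1,
  \qquad
  \Psi(y):=\sigma\,\E\log\sum_{t\in T}e^{H_t(\xi)/\sigma}.
\]
Since $\Psi(y)\ge\E\max_tH_t(\xi)$, we have
\begin{equation}\label{eq:dom}
  \max_{t\in T}\norm{t-y_t}_1\le\Psi(y)
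  \qquad\text{and}\qquad
  \gau{\{y_t:t\in T\}}\le\Psi(y).
\end{equation}
By the first bound, the continuous function $\Psi$ attains its minimum. Fix a minimizer $y$ and set $\pi(t):=y_t$. We must show that $\Psi(y)\le22\,\ber{T}$.

Let $J$ be a random element of $T$ with
\[
  \Prob(J=t\mid\xi=x)=p_t(x):=\frac{e^{H_t(x)/\sigma}}{\sum_{s\in T}e^{H_s(x)/\sigma}},
\]
and let $m_t:=\E[\xi\mid J=t]$. Replace a single $y_t$ by $y_t+hv$ and differentiate $\Psi$ at $h=0^+$. The difference quotients under the expectation are dominated by $|\ip{\xi}{v}|+\norm{v}_1$, so minimality gives
\[
  \Prob(J=t)\Big(\ip{m_t}{v}+\frac{d}{dh}\Big|_{h=0^+}\norm{t-y_t-hv}_1\Big)\ge0.
\]
Taking for $v$ the signed coordinate vectors, and then $v=t-y_t$, we find
\begin{equation}\label{eq:foc}
  \norm{m_t}_\infty\le1
  \qquad\text{and}\qquad
  \norm{t-y_t}_1\le\ip{m_t}{t-y_t}.
\end{equation}
The second inequality yields $\E H_J(\xi)\le\E\ip{m_J}{J}=\E\ip{\xi}{J}$. Moreover,
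$\sigma\log\sum_te^{H_t/\sigma}=\sum_tp_tH_t+\sigma\sum_tp_t\log(1/p_t)$, and the last term is at most $\sigma\log|T|=\ber{T}$. Therefore
\begin{equation}\label{eq:value}
  \Psi(y)\le\E\ip{\xi}{J}+\ber{T}.
\end{equation}

\medskip\noindent\emph{Step 2: the tails of $\xi$ given $J$.}
Each $p_t$ is log-concave, because the $H_s$ are affine and log-sum-exp is convex. By Lemma~\ref{lem:prekopa} and a Gaussian change of variables, the function
\[
  v\mapsto\log\frac{\E p_t(\xi+v)}{\E p_t(\xi)}
  =\log\E\big[e^{\ip{v}{\xi}}\bigm|J=t\big]-\frac{\norm{v}_2^2}{2}
\]
is concave. It thus lies below its tangent at the origin, which is $v\mapsto\ip{m_t}{v}$. Evaluating at the signed coordinate vectors and using \eqref{eq:foc}, we get $\E[e^{|\xi_i|}\mid J]\le2e^{3/2}$ for every $i\le d$.

Let $\theta(x):=\operatorname{sign}(x)(|x|-10)_+$, applied to vectors coordinatewise, and put
\[
  W:=\E[\theta(\xi)\mid J],\qquad\eta:=2e^{-19/2}.
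\]
Then $\E W=0$. The elementary bounds $|\theta(x)|\le e^{|x|-11}$ and $\cosh\theta(x)-1\le e^{|x|-10}$, together with $\E e^{|\xi_1|}\le2e^{1/2}$, give
\[
  \norm{W}_\infty\le\eta\qquad\text{and}\qquad\E\cosh\theta(\xi_1)-1\le\eta.
\]
We claim that
\begin{equation}\label{eq:subg}
  \E e^{\ip{v}{W}}\le e^{\eta\norm{v}_2^2}\qquad\text{for all }v\in\R^d.
\end{equation}
Let $I:=\{i:|v_i|\le1\}$. For $i\notin I$ we have the deterministic bound $v_iW_i\le\eta|v_i|\le\eta v_i^2$. For the other coordinates, use conditional Jensen's inequality, the independence and symmetry of the $\theta(\xi_i)$, and the inequality $\cosh(cz)-1\le c^2(\cosh z-1)$ for $|c|\le1$:
\[
  \E\exp\Big(\sum_{i\in I}v_iW_i\Big)
  \le\prod_{i\in I}\E\cosh\big(v_i\theta(\xi_i)\big)
  \le\prod_{i\in I}(1+\eta v_i^2).
\]
This proves \eqref{eq:subg}.

\medskip\noindent\emph{Step 3: absorption.}
By \eqref{eq:subg}, Lemma~\ref{lem:comp} applies with $a=0$ to $Y_u=\ip{W}{u}/\sqrt\eta$ on $\pi(T)$. With \eqref{eq:dom}, this gives
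\[
  \E\ip{\theta(\xi)}{J}=\E\ip{W}{J}
  \le\E\max_{t}\ip{W}{y_t}+\eta\max_t\norm{t-y_t}_1
  \le(32\sqrt\eta+\eta)\Psi(y)\le\tfrac12\Psi(y),
\]
since $\sqrt\eta<1/80$. The vector $\zeta:=(\xi-\theta(\xi))/10$ has independent symmetric coordinates in $[-1,1]$. Given $\zeta$, draw independent signs $\varepsilon_i$ with means $\zeta_i$. Unconditionally these signs are independent and uniform, so Jensen's inequality gives $\E\ip{\zeta}{J}\le\E\max_t\ip{\zeta}{t}\le\ber{T}$. Substituting $\xi=10\zeta+\theta(\xi)$ in \eqref{eq:value}, we conclude that $\Psi(y)\le11\,\ber{T}+\frac12\Psi(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $L=0$, any one-point subset of $T$ serves as $S$. Otherwise we rescale $\eF$ so that $L=1$. Note that $T$ is bounded, because $\ber{T}<\infty$.

Take $\pi$ from Proposition~\ref{prop:dec}, and let $\clip$ be the coordinatewise projection onto the cube $\{x:\norm{x}_\infty\le\norm{T}_\infty\}$. Put $U:=\clip(\pi(T))$ and let $K$ be the convex hull of $U$. The map $\clip$ fixes $T$ pointwise and is $1$-Lipschitz in both $\ell^1$ and $\ell^2$. Hence every $t\in T$ is within $\ell^1$ distance $22\,\ber{T}$ of a point of $U$. Also, Lemma~\ref{lem:comp} for the process $\ip{\xi}{\clip(u)}$, with $a=0$, shows that
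\[
  \gau{K}=\gau{U}\le32\,\gau{\pi(T)}\le N\ber{T},\qquad N:=704.
\]

Following \cite{Maurer,CR}, consider $Y_u:=\sup_{f\in\eF}\sum_{i=1}^n\varepsilon_if(u_i)$ for $u\in\R^{k\times n}$. We have $Y_u\le Y_v+Z_{u,v}$ and $|Z_{u,v}|\le\sum_i\norm{u_i-v_i}_2\le\norm{u-v}_1$. Since $\ber{\eF(T)}<\infty$, it follows that every $Y_u$ is integrable. It also follows that $a:=\comr{\eF,K}$ is finite and that
\[
  \ber{\eF(T)}\le22\,\ber{T}+\E\sup_{u\in U}Y_u.
\]
Flipping $\varepsilon_i$ changes $Z_{u,v}$ by at most $2\norm{u_i-v_i}_2$. By Lemma~\ref{lem:bd}, for $u,v\in K$ and $\lambda>0$,
\begin{equation}\label{eq:mgf}
  \log\E e^{\lambda(Y_u-Y_v)}
  \le\lambda a\norm{u-v}_2+\frac{\lambda^2}{2}\norm{u-v}_2^2
  \le\frac{a^2}{2}+\lambda^2\norm{u-v}_2^2.
\end{equation}
Lemma~\ref{lem:comp}, applied on $U\cup\{\tau\}$, now gives
\begin{equation}\label{eq:K}
  \ber{\eF(T)}\le(22+32N)\,\ber{T}+4\Delta_2(K)\,\comr{\eF,K}+\ber{\eF(\tau)}
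  \qquad\text{for all }\tau\in K.
\end{equation}

This is the theorem, except for the factor $N$ in the bound on $\gau{K}$. To remove it we shrink $K$. If $K$ is a single point, take $S=K$. Otherwise choose $s\ne t$ in $K$ with $\E Z_{s,t}\ge\frac a2\norm{s-t}_2$, and let $x^j:=s+j(t-s)/N$. Since $Z_{s,t}\le\sum_{j=0}^{N-1}Z_{x^j,x^{j+1}}$, some $j\in\{0,\dots,N-1\}$ satisfies $\E Z_{x^j,x^{j+1}}\ge\frac a2\norm{x^j-x^{j+1}}_2$. Define
\[
  S:=\frac1N\big(K+(N-1-j)s+jt\big).
\]
By convexity $S\subset K$, so $\norm{S}_\infty\le\norm{T}_\infty$. Furthermore $\gau{S}=\gau{K}/N\le\ber{T}$ and $\Delta_2(S)=\Delta_2(K)/N$. Finally, $S$ contains $x^j$ and $x^{j+1}$, so $\comr{\eF,S}\ge a/2$. Thus $\Delta_2(K)\,\comr{\eF,K}\le2N\Delta_2(S)\,\comr{\eF,S}$, and \eqref{eq:K} implies \eqref{eq:main}. \qed

\section{Example}\label{sec:example}

Maurer \cite{Maurer} asked for a proof of his Gaussian chain rule that avoids majorizing measures and has smaller constants. Lemma~\ref{lem:comp} provides one.

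\begin{proposition}
Let $T\subset\R^d$ be finite, let $\eF$ be a finite class of maps $\R^d\to\R^n$ that are $L$-Lipschitz for the Euclidean norms, and write $\eF(T)=\{f(t):f\in\eF,\ t\in T\}$. Define $\comg{\eF,T}$ like $\comr{\eF,T}$, with $Z_{s,t}=\max_f\ip{\xi}{f(s)-f(t)}$. Then, for every $\tau\in T$,
\[
  \gau{\eF(T)}\le32L\,\gau{T}+4\Delta_2(T)\,\comg{\eF,T}+\gau{\eF(\tau)}.
\]
\end{proposition}

\begin{proof}
We may assume $L=1$. Since $Z_{s,t}$ is $\norm{s-t}_2$-Lipschitz in $\xi$, Gaussian concentration \cite[Theorem~5.5]{BLM} gives $\log\E e^{\lambda(Z_{s,t}-\E Z_{s,t})}\le\lambda^2\norm{s-t}_2^2/2$. So $Y_t=\max_f\ip{\xi}{f(t)}$ satisfies \eqref{eq:mgf} with $a=\comg{\eF,T}$, and Lemma~\ref{lem:comp} applies.
\end{proof}

\appendix
\section{Auxiliary Proofs}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:comp}}

By monotone convergence we may assume that $U$ is finite. Ties are broken by a fixed ordering of $U$. Let $X$ be the point at which $Y=(Y_u)_{u\in U}$ is largest. Fix $\delta>0$, put $\delta_j:=2^{-j}\delta$, and let $\xi,\xi^1,\xi^2,\dots$ be independent standard Gaussian vectors, independent of $Y$. Set $X_0:=\tau$. For $j\ge1$, let $X_j$ be the point of $U$ nearest to the noisy observation $O_j:=X+\delta_j\xi^j$. Define
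\[
  r_j:=\frac{\E\norm{X-X_j}_2^2}{\delta_j},\qquad j\ge0.
\]

\medskip\noindent\emph{Step 1: the errors are summable.}
For $h>0$, let
\[
  \phi(h):=\E\max_{u\in U}\Big\{\ip{\xi}{u-X}-\frac{\norm{u-X}_2^2}{2h}\Big\}.
\]
Taking $u=X$ shows that $\phi\ge0$, and dropping the quadratic term shows that $\phi\le\gau{U}$. Expanding $\norm{O_j-u}_2^2$, we see that for $h=\delta_j$, with $\xi^j$ in place of $\xi$, the maximum is attained at $X_j$. Using the same point as a candidate for $h=\delta_{j-1}=2\delta_j$ gives $\phi(\delta_{j-1})\ge\phi(\delta_j)+r_j/4$ for $j\ge1$. These inequalities telescope, so
\begin{equation}\label{eq:area}
  \sum_{j\ge0}r_j\le\frac{\Delta_2(U)^2}{\delta}+4\,\gau{U}.
\end{equation}
In particular $\Prob(X_j\ne X)\to0$, because $U$ is finite. As $\max_u|Y_u|$ is integrable, $\E Y_{X_j}\to\E Y_X$.

\medskip\noindent\emph{Step 2: the errors control the increments.}
Fix $j\ge1$ and let $P$ be the law of $(Y,O_1,\dots,O_j)$. Under $P$, the conditional law of $O_l$ given $Y,O_1,\dots,O_{l-1}$ is $\mathcal N(X,\delta_l^2I_d)$. Define $Q$ by keeping the law of $Y$ and replacing these conditional laws by $\mathcal N(X_{l-1},\delta_l^2I_d)$, where $X_0=\tau$ and each later $X_l$ is still the point of $U$ nearest to $O_l$. By the chain rule for relative entropy,
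\[
  D(P\|Q)=\sum_{l=1}^j\frac{\E\norm{X-X_{l-1}}_2^2}{2\delta_l^2}=\sum_{l=1}^j\frac{r_{l-1}}{\delta_l}.
\]
Under $Q$ the observations are independent of $Y$, and hence so is the pair $(X_{j-1},X_j)$. Therefore \eqref{eq:incr} with $\lambda=1/\delta_j$ shows that $\E_Qe^V\le1$ for
\[
  V:=\frac{Y_{X_j}-Y_{X_{j-1}}}{\delta_j}-\frac{\norm{X_j-X_{j-1}}_2^2}{\delta_j^2}-\frac{a^2}{2}.
\]
Lemma~\ref{lem:ent} gives $\E_PV\le D(P\|Q)$. Multiplying by $\delta_j$ and using $\E\norm{X_j-X_{j-1}}_2^2/\delta_j\le2r_j+4r_{j-1}$, we obtain
\[
  \E\big[Y_{X_j}-Y_{X_{j-1}}\big]\le\frac{a^2\delta_j}{2}+2r_j+4r_{j-1}+\sum_{l=1}^j2^{l-j}r_{l-1}.
\]
Now sum over $j\ge1$ and apply \eqref{eq:area}:
\[
  \E Y_X-\E Y_\tau\le\frac{a^2\delta}{2}+8\sum_{j\ge0}r_j
  \le32\,\gau{U}+\frac{a^2\delta}{2}+\frac{8\Delta_2(U)^2}{\delta}.
\]
The infimum over $\delta>0$ of the sum of the last two terms is $4a\,\Delta_2(U)$. \qed

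\end{document}
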